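# A sampling theorem for Koopman-based lifting identification near an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifting method of Mauroy and Goncalves estimates a vector field from the principal logarithm of a least squares approximation of the Koopman operator. We ask what this estimate converges to when the sampling period $T$ is fixed and the degree of the monomial basis grows. We answer this question for noise-free pairs drawn independently in a sufficiently small neighborhood of an analytically linearizable equilibrium. The neighborhood does not shrink with the degree, and a number of pairs proportional to the number of basis functions is enough.

For almost every $T$, the estimate converges exponentially to an explicit vector field, obtained by aliasing each Koopman mode separately. If the Jacobian matrix has real eigenvalues, this holds for every $T$ and the limit is the true field. If its largest frequency is $\omega>0$, the coefficients of a polynomial field of degree $m_F$ are recovered for almost every $T<\pi/(m_F\omega)$, and generically not for larger periods. The proof rests on a result of independent interest: the randomness of the sample points alone separates the spurious eigenvalues of a polynomial least squares approximation and controls their condition numbers.

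## I. Introduction

When measurements are infrequent, time derivatives cannot be estimated reliably, and a vector field has to be inferred from its time-$T$ map. The lifting method of Mauroy and Goncalves [1] does this with linear algebra only. It forms the matrix of extended dynamic mode decomposition (EDMD) [2] on the monomials of degree at most $m$, takes the principal logarithm, and reads the vector field from the columns associated with the coordinate functions. The convergence theorem in [1] first lets $T$ tend to zero, a limit in which the method reduces to a finite difference. For fixed $T$, the authors give heuristic and numerical evidence that a larger basis helps. This raises the question studied here: *at a fixed sampling period, which vector field does the lifting method identify as the basis grows?*

General convergence results for EDMD do not answer it. Strong convergence [3] and exponential convergence of leading eigenvalues [4], [5] do not control the logarithm, which is singular at zero and discontinuous across the negative real axis. Spurious eigenvalues may approach either, and the matrix is not normal. The sampling theorem of Zeng et al. [6] assumes that the logarithm is taken on an exactly invariant subspace. The lack of a convergence theory beyond such subspaces has motivated methods that avoid the logarithm [7].

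The closest result is due to Ishikawa [8, Theorem 1.4], who proves convergence at a fixed period for a different estimator. It uses a basis centered at a known equilibrium and keeps only a low-degree block of a larger regression matrix before taking the logarithm. That theorem assumes real eigenvalues and first lets the number of samples tend to infinity, although it does not require linearizability. Analytic EDMD [9] also removes spurious eigenvalues by approximating a Taylor projection.

We analyze the method of [1] without modification, with complex eigenvalues allowed and with finitely many samples near a linearizable equilibrium. Its limit is obtained by replacing each eigenvalue in the Koopman mode expansion of the vector field by its principal alias. For polynomial fields, the critical sampling period is then generically $\pi/(m_F\omega)$. It depends on the degree of the vector field and not on the degree of the basis.

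The main step is to control the spurious eigenvalues. If an eigenpair with a sizable residual were very ill-conditioned, it would move very fast when a single sample point is moved. This is unlikely, because it is an algebraic function of that point. The conclusion is in the spirit of approximate diagonalization [10] and pseudospectral shattering [11], where a random matrix is added to obtain it. Here nothing is added. The use of degree bounds to show that ill-conditioning is rare is classical (see [12]), and the sensitivity of EDMD eigenvalues to sampling is studied from a statistical viewpoint in [13].

Section II states the problem and defines the limit field. Section III treats the spurious eigenvalues, and Section IV proves convergence and the sampling theorem. Section V considers measurement and process noise. Section VI applies the results to three systems from [1], and Section VII concludes.

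## II. The lifting method at a fixed sampling period

### A. Problem statement

Consider the system $\dot{\mathbf x}=\mathbf F(\mathbf x)$ in $\mathbb R^n$, where $\mathbf F$ is real analytic near the origin and $\mathbf F(0)=0$. Fix $T>0$. Let $\varphi^T$ be the time-$T$ map and let $Uf=f\circ\varphi^T$ be the Koopman operator.

The data are $K$ pairs $(\mathbf x_k,\mathbf y_k)$ with $\mathbf y_k=\varphi^T(\mathbf x_k)$. The rescaled points $\mathbf x_k/\varepsilon$ are independent and have a fixed bounded probability density on $Q=[-1,1]^n$. The support of this density need not contain the origin or be invariant.

Let $\mathcal P_m$ be the space of complex polynomials of degree at most $m\ge1$, of dimension $N=\binom{m+n}{n}$. The $K\times N$ matrices $\mathbf{P_x}$ and $\mathbf{P_y}$ contain the values of the monomials at the points $\mathbf x_k$ and $\mathbf y_k$. When $\mathbf{P_x}$ has full column rank, the least squares projection $\Pi$ onto $\mathcal P_m$ is characterized by

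$$
\langle u,f-\Pi f\rangle=0\quad\forall u\in\mathcal P_m,\qquad\text{where}\quad \langle u,f\rangle=\sum_{k=1}^K u(\mathbf x_k)f(\mathbf x_k).
$$

This form is bilinear (there is no conjugation) and nondegenerate on $\mathcal P_m$. The matrix $\mathbf{P_x^\dagger P_y}$ represents $A=\Pi U|_{\mathcal P_m}$, and Algorithm 1 of [1] computes

$$
\hat F_j=\frac1T\operatorname{Log}(A)\,x_j=\sum_{|\alpha|\le m}\hat w^j_\alpha\,\mathbf x^\alpha. \tag{1}
$$

Here $\operatorname{Log}$ is the primary matrix logarithm with arguments in $(-\pi,\pi]$, which is defined for every invertible matrix. If $\mathbf F$ is a polynomial of degree $m_F$, its coefficients are estimated by the $\hat w^j_\alpha$ with $|\alpha|\le m_F$. We keep $T$ and $\varepsilon$ fixed and let $m\to\infty$.

### B. Koopman modes and the aliased vector field

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the eigenvalues of $J=D\mathbf F(0)$, and set

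$$
\omega=\max_j|\operatorname{Im}\lambda_j|,\qquad \mu_\alpha=e^{T\alpha\cdot\lambda}\quad(\alpha\in\mathbb N^n),\qquad \Gamma=(-\infty,0].
$$

**Assumption 1.** There is a holomorphic map $\phi$ near $0\in\mathbb C^n$ such that $\phi(0)=0$, $D\phi(0)$ is invertible, and $\mathbf F\cdot\nabla\phi_j=\lambda_j\phi_j$ for $j=1,\dots,n$.

By Siegel's theorem [14], this holds if $J$ is diagonalizable and, for some $\gamma,p>0$,

$$
|\alpha\cdot\lambda-\lambda_j|\ge\gamma|\alpha|^{-p}\qquad\text{for all } j \text{ and all } |\alpha|\ge2. \tag{2}
$$

Almost every real matrix $J$ has these properties.

**Assumption 2.** There is $a\ge1$ such that $\operatorname{dist}(\mu_\alpha,\Gamma)\ge a^{-|\alpha|}$ for all $\alpha$.

Since $|\mu_\alpha|$ decays at most exponentially in $|\alpha|$, this holds for every $T$ if $\omega=0$. In general it holds for almost every $T$. Indeed, within a bounded interval, the periods for which $T\operatorname{Im}(\alpha\cdot\lambda)$ lies within $2^{-|\alpha|}$ of an odd multiple of $\pi$ have measure $O(2^{-|\alpha|})$. One applies the Borel–Cantelli lemma and discards the countably many periods for which some $\mu_\alpha$ is negative.

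Write $h=\phi^{-1}$ as $h(\mathbf s)=\sum_\alpha\mathbf c_\alpha\mathbf s^\alpha$. The vectors $\mathbf c_\alpha$ are the Koopman modes of the state [15], and near the origin

$$
\mathbf x=\sum_\alpha\mathbf c_\alpha\phi^\alpha,\qquad \mathbf F=\sum_\alpha(\alpha\cdot\lambda)\,\mathbf c_\alpha\phi^\alpha. \tag{3}
$$

We define the *aliased vector field* by

$$
\mathbf F^\star=\sum_\alpha\lambda^\star_\alpha\,\mathbf c_\alpha\phi^\alpha,\qquad \lambda_\alpha^\star=\frac1T\operatorname{Log}\mu_\alpha. \tag{4}
$$

This series converges near the origin because $|\lambda^\star_\alpha|\le|\alpha\cdot\lambda|$.

### C. Notation

For a power series $f=\sum f_\alpha\mathbf x^\alpha$, let $\tau_df$ be its truncation at degree $d$ and let $\|f\|_\rho=\sum|f_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative and dominates the supremum on $[-\rho,\rho]^n$. We write $\|\cdot\|$ for $\|\cdot\|_\varepsilon$ and for the induced operator norms.

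We fix $b>1$ and assume that

$$
\kappa N\le K\le b^m, \tag{5}
$$

where $\kappa$ depends only on $n$ and is chosen in Lemma 1. The letter $C$ denotes a constant that may change from line to line. In Section III it depends only on $n$, $b$ and the bound on the density. Later it may also depend on $\mathbf F$ and $T$, but never on $m$, $K$ or $\varepsilon$. By (5), fixed powers of $m$, $N$ and $K$ can be absorbed in $C^m$.

## III. Spurious eigenvalues under random sampling

In this section we take $\varepsilon=1$. Theorem 1 and the bound on $\Pi$ carry over to any $\varepsilon$ by rescaling, with the same constants.

### A. Preliminary results

**Lemma 1.** *If $\kappa$ is large enough, there is an event $\mathcal E$ of probability at least $1-2^{-m-1}$ on which:*

1. *$\|q\|\le C^m\max_k|q(\mathbf x_k)|$ for all $q\in\mathcal P_{3m+1}$;*
2. *$\Pi$ is well defined and $\|\Pi\|\le C^m$;*
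3. *for all $u\in\mathcal P_m$ and all $g\in\mathcal P_{2m+1}$ with $\Pi g=0$,*

$$
\|u\|\,\|g\|\le C^m\max_{k,i}|\partial_i(ug)(\mathbf x_k)|. \tag{6}
$$

*Proof.* Let $q\neq0$ be a real polynomial of degree at most $D=3m+1$. Its coefficients in the tensor Chebyshev basis are at most $2^n\sup_Q|q|$, and the Chebyshev polynomial of degree $l$ has norm at most $3^l$. Hence $\|q\|\le C^m\sup_Q|q|$. The Remez inequality of Brudnyi and Ganzburg [16] states that

$$
\sup_Q|q|\le\big(4n|Q|/|G|\big)^D\sup_G|q|
$$

for every measurable $G\subset Q$ of positive volume $|G|$. Apply it to a sublevel set of $|q|$. Since the density is bounded, the set

$$
\{\mathbf x\in Q:\ |q(\mathbf x)|>C^{-m}\|q\|\} \tag{7}
$$

has probability at least $3/4$ for a suitable $C$.

The sets (7) are positivity sets of real polynomials of degree at most $2D$. Their Vapnik–Chervonenkis dimension is therefore at most $\dim\mathcal P_{2D}\le8^nN$ [17]. For a class of dimension $d$, a sample of size at least $c(d+\log(1/\delta))$, with $c$ universal, meets all members of probability at least $3/4$, except with probability $\delta$ [18]. Since $m+1\le N$, this proves item 1 for real polynomials. The complex case follows by taking real and imaginary parts.

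Item 2 follows from item 1 and from $\max_k|\Pi f(\mathbf x_k)|\le\sqrt K\,\|f\|$.

For item 3, let $u,g\ne0$ and $q=ug$. After increasing $C$, the sets (7) have probability at least $3/4$ for complex polynomials too. Those associated with $u$ and $g$ intersect, so $\|u\|\|g\|\le C^m\|q\|$. Moreover $\sum_kq(\mathbf x_k)=\langle u,g\rangle=0$, which gives

$$
|q(0)|\le\|q-q(0)\|\le\sum_i\|\partial_iq\|.
$$

Thus $\|q\|\le2\sum_i\|\partial_iq\|$, and item 1 applied to each $\partial_iq$ yields (6). ∎

**Lemma 2.** *Let $\chi,p,q\in\mathbb C[t,z]$ have degree at most $d$. Let $Z$ be the set of $(t,z)\in\mathbb R\times\mathbb C$ where $\chi=0$, $\partial_z\chi\ne0$ and $q\neq0$. Let $\dot\psi$ be the derivative of $\psi=p/q$ with respect to $t$ along $Z$. Then, for every $R>0$,*

$$
\int_{\mathbb R}\ \sum_{z:\,(t,z)\in Z,\ |\psi|\le R}|\dot\psi|\;dt\le8Rd^3.
$$

*Proof.* The set $Z$ is a one-dimensional manifold with local coordinate $t$. By the change of variables formula, the integral with $|\operatorname{Re}\dot\psi|$ in place of $|\dot\psi|$ is at most

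$$
\int_{-R}^R\#\{(t,z)\in Z:\ \operatorname{Re}\psi=c,\ \operatorname{Re}\dot\psi\ne0\}\,dc.
$$

Each point counted is a nondegenerate solution of

$$
\operatorname{Re}\chi=\operatorname{Im}\chi=\operatorname{Re}(p\bar q)-c|q|^2=0
$$

in the real unknowns $(t,\operatorname{Re}z,\operatorname{Im}z)$. By Bézout's theorem, there are at most $2d^3$ such solutions. The same argument applies to $\operatorname{Im}\dot\psi$. ∎

### B. Separation and conditioning

Let $W:\mathcal P_m\to\mathcal P_{2m+1}$ be linear. For a simple eigenvalue $\mu$ of $\Pi W$ with eigenvector $v$, denote the spectral projector by $E_\mu$ and the residual by

$$
r_\mu=\|Wv-\mu v\|/\|v\|.
$$

**Theorem 1.** *Assume (5). Suppose that $W$ does not depend on the sample, satisfies $\|W\|\le b^m$, and has no eigenvector in $\mathcal P_m$. Fix $r_0>0$. With probability at least $1-2^{-m}$, the event $\mathcal E$ holds, all eigenvalues of $\Pi W$ are simple, and each of them satisfies:*

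- *(a) $r_\mu\|E_\mu\|\le C^m$;*
- *(b) $|\mu-\mu'|\ge C^{-m}r_\mu$ for every other eigenvalue $\mu'$;*
- *(c) $|\mu|\ge C^{-m}r_0$ if $r_\mu\ge r_0$.*

*The constant $C$ does not depend on $W$ or $r_0$.*

*Proof.* We work on $\mathcal E$.

*1) Moving one sample point.* Where $\mathbf{P_x}$ has full rank, $\Pi W$ is a rational function of the $nK$ coordinates of the sample. The number of its distinct eigenvalues is maximal outside the zero set of a nonzero polynomial, and there each eigenvalue $\mu$ is locally analytic. Outside a further null set, the rank of the analytic matrix $\Pi W-\mu$ is locally constant. Almost surely, therefore, every eigenpair $(\mu,v)$ extends to an analytic family of eigenpairs for nearby samples.

Let $g=Wv-\mu v$, so that $g\ne0$ and $\Pi g=0$. Let $u$ be a left eigenvector for an eigenvalue $\mu'$, which means that $\langle u,Wf\rangle=\mu'\langle u,f\rangle$ for all $f\in\mathcal P_m$. A dot denotes the derivative with respect to the $i$th coordinate of $\mathbf x_k$. Differentiating the identity $\langle u,Wv-\mu v\rangle=0$, with the polynomial $u$ held fixed, gives

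$$
\partial_i(ug)(\mathbf x_k)=\dot\mu\,\langle u,v\rangle+(\mu-\mu')\langle u,\dot v\rangle. \tag{8}
$$

Take $\mu'=\mu$. By (6) and (8),

$$
\|u\|\|g\|\le C^m|\langle u,v\rangle|\max_{k,i}|\dot\mu|.
$$

In particular $\langle u,v\rangle\neq0$ for *all* left and right eigenvectors of $\mu$. This forces $\mu$ to be simple. Otherwise, either the eigenspace has dimension at least two, or it contains a nonzero vector $(\Pi W-\mu)f$, and in both cases some eigenvector is annihilated by $\langle u,\cdot\rangle$.

It follows that $E_\mu f=v\langle u,f\rangle/\langle u,v\rangle$. Since $|\langle u,f\rangle|\le K\|u\|\|f\|$, we obtain

$$
r_\mu\|E_\mu\|\le C^m\max_{k,i}|\dot\mu|. \tag{9}
$$

Now take $\mu'\ne\mu$, so that $\langle u,v\rangle=0$. Normalize $v$ so that its first coefficient of largest modulus equals one, and keep this coefficient equal to one for nearby samples. Then $\|v\|\ge1$, and (6) and (8) give

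$$
r_\mu\le C^m|\mu-\mu'|\max_{k,i}\|\dot v\|. \tag{10}
$$

*2) Average speeds.* Freeze all coordinates of the sample except one, called $t$. Let $H(t,z)$ be the $N\times N$ matrix with entries $\langle\mathbf x^\alpha,(W-z)\mathbf x^\beta\rangle$. Its determinant $\chi$ and its cofactors are polynomials in $(t,z)$ of degree at most $d=(3m+1)N$. Almost surely on $\mathcal E$, the eigenvalues are simple roots of $\chi(t,\cdot)$.

At such a root, the adjugate of $H$ is nonzero and its columns are multiples of the coefficient vector of $v$. Each coefficient of the normalized eigenvector is thus locally one of the $N^3$ ratios $(\operatorname{adj}H)_{\alpha\gamma}/(\operatorname{adj}H)_{\beta\gamma}$, and has modulus at most one at the sample considered.

Define

$$
Y(R)=\mathbf 1_{\mathcal E}\sum_{k,i}\sum_{|\mu|\le R}|\dot\mu|,\qquad Y'=\mathbf 1_{\mathcal E}\sum_{k,i}\sum_\mu\|\dot v\|.
$$

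In each term, bound the density of $\mathbf x_k$ by its supremum and integrate first with respect to $t$. Lemma 2, applied to $\psi=z$ and to each of the ratios above, gives

$$
\mathbb E\,Y(R)\le CKd^3R\le C^mR,\qquad \mathbb E\,Y'\le CKN^3d^3\le C^m.
$$

*3) Conclusion.* Let $R_1=C^m$ be a deterministic bound for $\|\Pi W\|$ on $\mathcal E$, and let $R_2>0$. By Markov's inequality, after increasing $C$, each of the bounds

$$
Y(R_1)\le C^m,\qquad Y'\le C^m,\qquad Y(R_2)\le C^mR_2
$$

fails with probability at most $2^{-m}/6$. With (9) and (10), the first two give (a) and (b). Since $\|E_\mu\|\ge1$, the third and (9) show that $|\mu|\le R_2$ implies $r_\mu\le C_0^mR_2$, with $C_0$ independent of $R_2$. The choice $R_2=r_0/(2C_0^m)$ gives (c). ∎

## IV. Convergence of the lifting method

### A. Limit of the estimated vector field

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $C$ and $\varepsilon_0\in(0,1/(2C)]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $m$ and $K$ satisfy (5). Then, with probability at least $1-2^{-m}$, the matrix $\mathbf{P_x^\dagger P_y}$ is invertible and*

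$$
\|\hat F_j-F^\star_j\|_\varepsilon\le(C\varepsilon)^{m+1},\qquad j=1,\dots,n. \tag{11}
$$

*If $J$ has real eigenvalues, Assumption 2 holds for every $T>0$ and $\mathbf F^\star=\mathbf F$.*

*Proof.* We compare $A$ with the Taylor section $B=\tau_mU|_{\mathcal P_m}$, whose triangular structure also underlies [8], [9].

*1) The Taylor section.* Choose $\rho_0\le1$ so that the components of $\varphi^T$, $\phi$, $h$ and $\mathbf F^\star$ have finite norm $\|\cdot\|_{\rho_0}$, and assume $\varepsilon\le\rho_0$. These components vanish at zero, so there is $M\ge1$ such that their norms $\|\cdot\|_\rho$ are at most $M\rho$ for all $\rho\le\rho_0$. Hence

$$
\|v\circ\Psi\|_\rho\le M^m\|v\|_\rho\qquad(v\in\mathcal P_m,\ \ \Psi\in\{\varphi^T,\phi,h\},\ \ \rho\le\rho_0).
$$

In particular, for every $d$,

$$
\|Uv-\tau_dUv\|\le(\varepsilon/\rho_0)^{d+1}M^m\|v\|_{\rho_0}. \tag{12}
$$

The map $Sv=\tau_m(v\circ\phi)$ on $\mathcal P_m$ has inverse $v\mapsto\tau_m(v\circ h)$, and $BS\mathbf x^\alpha=\mu_\alpha S\mathbf x^\alpha$. Thus $B$ has spectrum $\Sigma=\{\mu_\alpha:|\alpha|\le m\}$, and

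$$
\|(z-B)^{-1}\|_\rho\le\frac{M^{2m}}{\operatorname{dist}(z,\Sigma)}\qquad(\rho\le\rho_0). \tag{13}
$$

Truncating the first identity in (3) expands $x_j$ in eigenvectors of $B$, so that

$$
\frac1T\operatorname{Log}(B)\,x_j=\tau_mF_j^\star. \tag{14}
$$

*2) A polynomial approximation of $U$.* For $\theta\in(0,1)$, set

$$
Wv=\tau_{2m}Uv+\theta x_1^{m+1}v.
$$

The map $(I-\tau_m)W$ is affine in $\theta$ and is injective for large $\theta$, hence for all but finitely many $\theta$. We fix such a value in $(0,1)$, so that $W$ has no eigenvector. We also have $\tau_mW=B$ and $\|W\|\le(M+1)^m$. After enlarging $b$, Theorem 1 applies to $\tilde A=\Pi W$. We use it with

$$
\eta=a^{-m},\qquad r_0=M^{-2m}\eta/2,
$$

and work on the resulting event. Since $\|v\|_{\rho_0}\le(\rho_0/\varepsilon)^m\|v\|$, inequality (12) with $d=2m$ gives

$$
\|A-\tilde A\|\le C^m\varepsilon^{m+1}. \tag{15}
$$

*3) Eigenvalues near the branch cut.* Call an eigenvalue $\mu$ of $\tilde A$ *critical* if $\operatorname{dist}(\mu,\Gamma)\le\eta/2$. By Assumption 2, it then satisfies $\operatorname{dist}(\mu,\Sigma)\ge\eta/2$. For a unit eigenvector $v$, (13) gives

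$$
r_\mu\ge\|\tau_m(W-\mu)v\|=\|(B-\mu)v\|\ge r_0.
$$

By (b) and (c), there is $\delta\in[C^{-m},\eta/6]$ such that each critical eigenvalue is at distance at least $3\delta$ from zero, from $\Sigma$, and from the other eigenvalues of $\tilde A$.

Let $\mathcal D$ be the union of the open discs of radius $\delta$ centered at the points of $\Sigma$ and at the eigenvalues of $\tilde A$. The closed discs around critical eigenvalues are disjoint from each other and from all the other closed discs. The latter avoid $\Gamma$. Moreover $\delta\le|z|\le C^m$ on $\overline{\mathcal D}$.

Expanding $(\tilde A-z)^{-1}$ in spectral projectors, we obtain

$$
(B-z)(\tilde A-z)^{-1}=I+\sum_\mu\frac{\tau_m(W-\mu)E_\mu}{\mu-z}.
$$

By (a), $\|(W-\mu)E_\mu\|=r_\mu\|E_\mu\|\le C^m$ for every eigenvalue, however small its residual. Together with (13), this yields

$$
\|(z-\tilde A)^{-1}\|\le C^m\qquad(z\notin\mathcal D). \tag{16}
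$$

Choose $\varepsilon_0$ so that the product of the bounds (15) and (16) is at most $1/4$ for all $m\ge1$. By a Neumann series, every operator on the segment from $\tilde A$ to $A$ satisfies (16) with twice the bound. The spectrum of $A$ therefore lies in $\mathcal D$, so $A$ is invertible. By continuity along the segment, each critical disc contains exactly one eigenvalue of $A$, counted with multiplicity.

*4) The logarithm.* On each critical disc, let $\ell$ be the holomorphic branch of the logarithm that agrees with $\operatorname{Log}$ at the enclosed eigenvalue of $A$. On the other discs, let $\ell=\operatorname{Log}$. Then $\ell$ is holomorphic near $\overline{\mathcal D}$, it is bounded by $C^m$ on $\overline{\mathcal D}$, and it satisfies $\ell(A)=\operatorname{Log}A$ and $\ell(B)=\operatorname{Log}B$. With $f_z=(z-B)^{-1}x_j$, we have

$$
(\operatorname{Log}A-\operatorname{Log}B)\,x_j=\frac1{2\pi i}\int_{\partial\mathcal D}\ell(z)\,(z-A)^{-1}(A-B)f_z\,dz. \tag{17}
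$$

On $\partial\mathcal D$, (13) gives $\|f_z\|_{\rho_0}\le C^m$. This bound holds at the fixed radius $\rho_0$, so (12) with $d=m$ gives

$$
\|(A-B)f_z\|=\|\Pi(Uf_z-\tau_mUf_z)\|\le C^m\varepsilon^{m+1}.
$$

The contour has length at most $4\pi N\delta$. Hence (17) has norm at most $C^m\varepsilon^{m+1}$. The bound (11) follows from (14) and from $\|F_j^\star-\tau_mF_j^\star\|\le C(\varepsilon/\rho_0)^{m+1}$. Finally, we decrease $\varepsilon_0$ so that $C\varepsilon_0\le1/2$. ∎

**Remark 1.** The matrix $\mathbf{P_x^\dagger P_y}$ is allowed to have negative eigenvalues, in which case $\hat{\mathbf F}$ can be complex. Since $\mathbf F^\star$ is real by (14), the imaginary part is exponentially small. ⋄

**Remark 2.** The equilibrium need not be known. The space $\mathcal P_m$ is invariant under translations and $\operatorname{Log}(A)1=0$, so the function $\hat{\mathbf F}$ does not depend on the choice of origin. ⋄

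### B. Critical sampling period

We now consider the coefficients of a polynomial vector field, in monomials centered at the equilibrium.

**Theorem 3.** *In the setting of Theorem 2, let $\mathbf F$ be a polynomial of degree at most $m_F$. Fix $\varepsilon\le\varepsilon_0$ and let $m\to\infty$, with $K=K(m)$ satisfying (5). With probability one, the estimates $\hat w^j_\alpha$ with $|\alpha|\le m_F$ converge exponentially fast. Their limits are the true coefficients if and only if*

$$
\mathbf c_\alpha=0\quad\text{whenever}\quad|\alpha|\le m_F\ \text{ and }\ T\,|\operatorname{Im}(\alpha\cdot\lambda)|>\pi. \tag{18}
$$

*In particular:*

1. *If $m_F\omega T<\pi$, the limits are exact.*
2. *Suppose that $m_F\ge2$, that $m_F\omega T>\pi$, and that $J$ is diagonalizable and satisfies (2). Fix the terms of $\mathbf F$ of degree less than $m_F$. Then the terms of degree $m_F$ for which the limits are exact lie in a proper affine subspace.*

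*Proof.* By the Borel–Cantelli lemma, (11) holds almost surely for all large $m$. Each $\hat w_\alpha^j$ is then within $\varepsilon^{-|\alpha|}(C\varepsilon)^{m+1}$ of the corresponding Taylor coefficient of $F_j^\star$. By (3) and (4),

$$
\tau_{m_F}\mathbf F^\star-\mathbf F=\sum_{|\alpha|\le m_F}(\lambda^\star_\alpha-\alpha\cdot\lambda)\,\mathbf c_\alpha\,\tau_{m_F}\phi^\alpha. \tag{19}
$$

The polynomials $\tau_{m_F}\phi^\alpha$ form a basis of $\mathcal P_{m_F}$. Under Assumption 2, $\lambda_\alpha^\star\ne\alpha\cdot\lambda$ exactly when $T|\operatorname{Im}(\alpha\cdot\lambda)|>\pi$. This proves the criterion (18) and item 1.

For item 2, order the eigenvalues so that $\operatorname{Im}\lambda_1=\omega$. Fix the eigenvector $\mathbf c_{e_1}$ of $J$, where $e_1=(1,0,\dots,0)$. The identity $\mathbf F(h(\mathbf s))=\sum(\alpha\cdot\lambda)\mathbf c_\alpha\mathbf s^\alpha$ determines the modes $\mathbf c_{le_1}$ recursively, by (2). At order $s_1^{m_F}$ it reads

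$$
(m_F\lambda_1I-J)\,\mathbf c_{m_Fe_1}=\mathbf F^{[m_F]}(\mathbf c_{e_1})+\mathbf r,
$$

where $\mathbf F^{[m_F]}$ is the homogeneous part of degree $m_F$ and $\mathbf r$ depends only on the lower-degree terms. Condition (18) forces the right-hand side to vanish. This is a nontrivial affine condition on $\mathbf F^{[m_F]}$, because $\mathbf c_{e_1}\neq0$. ∎

On the span of the principal eigenfunctions, the critical period is $\pi/\omega$ [6]. The lifting method thus generically needs a sampling rate $m_F$ times higher, however large the basis is.

**Remark 3.** Some restriction on the sampling region is necessary, even with real eigenvalues. Let $\zeta=x_1+ix_2$ and $\Omega=2\pi/T$, and consider the two quadratic systems

$$
\dot\zeta=\big(-1+i\Omega(x_3-c)\big)\zeta,\qquad\dot x_3=x_3(1-x_3),\qquad c\in\{0,1\}.
$$

Each satisfies Assumption 1 at $(0,0,c)$ with real eigenvalues. For $c=0$, the eigenfunctions are $\zeta(1-x_3)^{i\Omega}$, its conjugate, and $x_3/(1-x_3)$. For $c=1$, they are $\zeta x_3^{i\Omega}$, its conjugate, and $(1-x_3)/x_3$. The two systems have the same time-$T$ map on $[-1,1]^2\times[0,1]$, so no estimator can converge to both fields from data on this box. ⋄

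## V. Extensions

### A. Measurement noise

**Proposition 1.** *On the event of Theorem 2, perturb each coordinate of each $\mathbf x_k$ and $\mathbf y_k$ arbitrarily by at most $\sigma\varepsilon$. For a suitable $C$, if $\sigma\le C^{-m}$, the estimate computed from the perturbed data satisfies*

$$
\|\hat F_j-F_j^\star\|_\varepsilon\le(C\varepsilon)^{m+1}+C^m\sigma\varepsilon.
$$

*Proof.* In the basis $(\mathbf x/\varepsilon)^\alpha$, the data matrices have norm at most $C^m$ and change by at most $C^m\sigma$. By Lemma 1, the smallest singular value of $\mathbf{P_x}$ is at least $C^{-m}$. For $\sigma$ as stated, the perturbed operator $A'$ therefore satisfies $\|A'-A\|\le C^m\sigma$, and the product of $\|A'-\tilde A\|$ with the bound (16) is at most $1/2$. Steps 3 and 4 of the proof of Theorem 2 then apply to $A'$. The additional term $(A'-A)f_z$ in (17) has norm at most $C^m\sigma\varepsilon$, by (13) with $\rho=\varepsilon$. ∎

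### B. Process noise

For gradient systems driven by white noise, the Koopman spectrum is again real. Positivity then replaces Theorem 1 and gives convergence on the whole state space, although without a rate. Consider

$$
d\mathbf x=\mathbf F(\mathbf x)\,dt+\sigma\,d\mathbf w,\qquad\mathbf F=-\nabla V,
$$

where $\sigma>0$ and $V$ is a polynomial with $V(\mathbf x)\ge c|\mathbf x|^2-c'$ for some $c,c'>0$. Let $\nu$ be the invariant probability measure, whose density is proportional to $e^{-2V/\sigma^2}$. The generator $L=\mathbf F\cdot\nabla+\frac{\sigma^2}2\Delta$ is self-adjoint and nonpositive on $L^2(\nu)$, and its kernel consists of the constants [19]. Since $\nu$ has sub-Gaussian tails, the polynomials are dense in $L^2(\nu)$ and belong to the domain of $L$.

**Proposition 2.** *Let the data be consecutive samples of a stationary trajectory of this system. For every $T>0$, with probability one,*

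$$
\lim_{m\to\infty}\lim_{K\to\infty}\|\hat F_j-F_j\|_{L^2(\nu)}=0.
$$

*Proof.* Let $U=e^{TL}$ and $f=x_j$. Let $\Pi_m$ be the orthogonal projection onto $\mathcal P_m$ for the inner product $(\cdot,\cdot)$ of $L^2(\nu)$. By the ergodic theorem, $A$ converges as $K\to\infty$ to the positive definite operator $A_m=\Pi_mU|_{\mathcal P_m}$, and its logarithm converges too. The self-adjoint contractions $\Pi_mU\Pi_m$ converge strongly to $U$. Hence $g(A_m)f\to g(U)f$ for every continuous $g$ on $[0,1]$.

Let $0<\delta\le1$ and write $\log t=\log\max(t,\delta)-\log_+(\delta/t)$. The first term is continuous on $[0,1]$. For the second term,

$$
\log_+^2(\delta/t)\le4\psi_\delta(t),\qquad\text{where}\quad\psi_\delta(t)=\int_0^\delta\frac{\log(\delta/s)}{t+s}\,ds.
$$

For every $s>0$, we have

$$
(f,(A_m+s)^{-1}f)=\sup_{v\in\mathcal P_m}\big[2\operatorname{Re}(f,v)-(v,(U+s)v)\big]\le(f,(U+s)^{-1}f).
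$$

Consequently $\|\log_+(\delta A_m^{-1})f\|_{L^2(\nu)}^2\le4(f,\psi_\delta(U)f)$ for all $m$. The right-hand side tends to zero with $\delta$ by dominated convergence, because $\psi_\delta(t)\le1+|\log t|+\frac12\log^2t$ and $f$ is in the domain of $L$. Letting $m\to\infty$ and then $\delta\to0$, we obtain $\operatorname{Log}(A_m)f\to TLf=TF_j$. ∎

## VI. Illustrative examples

We consider the three systems used to test the main method in [1]. The conclusions concern data in a sufficiently small neighborhood of the origin. We do not claim that the regions used in the simulations of [1] are small enough.

*1) Unstable equilibrium.* The system

$$
\dot x_1=3x_1+0.5x_2-x_1x_2+x_2^2+2x_1^3,\qquad\dot x_2=0.5x_1+4x_2
$$

has eigenvalues $(7\pm\sqrt2)/2$. Since $\alpha\cdot\lambda-\lambda_j\ge1$ for $|\alpha|\ge2$, condition (2) holds. The method converges to the true field at every sampling period.

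*2) Lorenz system.* With the parameters $10$, $28$ and $8/3$, the eigenvalues at the origin are $(-11\pm\sqrt{1201})/2$ and $-8/3$. For $k=\alpha-e_j$ with $|\alpha|\ge2$,

$$
6\,k\cdot\lambda=-33(k_1+k_2)-16k_3+3(k_1-k_2)\sqrt{1201}.
$$

If this vanishes, then $k_1=k_2\ge0$ and $66k_1+16k_3=0$ with $k_3\ge-1$. This forces $k=0$, which is excluded. The product of this number with its algebraic conjugate is therefore a nonzero integer, so (2) holds with $p=1$. Again the method converges to the true field at every sampling period.

*3) Van der Pol oscillator.* The system $\dot x_1=x_2$, $\dot x_2=(1-x_1^2)x_2-x_1$ has eigenvalues $\lambda_{1,2}=e^{\pm i\pi/3}$. Condition (2) holds because $\operatorname{Re}(\alpha\cdot\lambda-\lambda_j)\ge1/2$. With $m_F=3$, the critical period is

$$
T_c=\frac{2\pi}{3\sqrt3}\approx1.209.
$$

Take $\mathbf c_{(1,0)}=(1,\lambda_1)$ and $\mathbf c_{(0,1)}=(1,\lambda_2)$. The function $\xi(s)=h_1(s,0)$ solves

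$$
(\lambda_1s\partial_s)^2\xi-(1-\xi^2)\lambda_1s\,\xi'+\xi=0. \tag{20}
$$

The modes of order two vanish because the field is odd, and (20) gives $\mathbf c_{(3,0)}=\frac{-1+2\sqrt3\,i}{26}(1,3\lambda_1)\ne0$. Among the periods satisfying Assumption 2, the limits of the coefficients of degree at most three are thus exact if and only if $T<T_c$. For $T_c<T<3T_c$, formula (19) gives the bias

$$
\tau_3\mathbf F^\star-\mathbf F=\frac{4\pi}T\operatorname{Im}\left[\mathbf c_{(3,0)}\Big(\frac{x_2-\lambda_2x_1}{i\sqrt3}\Big)^3\right].
$$

For instance, the first equation acquires the spurious term $-\frac{T_c}{13T}x_2^3$.

Finally, $\xi$ is not a polynomial, since a polynomial of degree $l\ge1$ would leave an uncancelled term of degree $3l$ in (20). Infinitely many modes $\mathbf c_{(l,0)}$ are therefore nonzero. For almost every $T$, however small, the full estimate (1) converges to a field different from $\mathbf F$. Below $T_c$, discarding the terms of degree greater than three removes this error.

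## VII. Conclusion

For random data near an analytically linearizable equilibrium, and for almost every fixed sampling period, the lifting method converges exponentially to the aliased field (4). This limit is exact at every period when the eigenvalues are real. Otherwise, the coefficients of a generic polynomial field are recovered up to the critical period $\pi/(m_F\omega)$. The spurious eigenvalues need no filtering, because random sampling keeps their contribution exponentially small.

Several questions remain open. We have not estimated the largest admissible region, which depends on $\mathbf F$ and $T$. The proof of Theorem 2 uses the fluctuations of a finite sample, so it does not cover the Galerkin matrix obtained with $K=\infty$. It also leaves out nonlinearizable equilibria and the dual method of [1].
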